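# Anomalies and the Clustering of Errors in Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Fulk and Jain showed that a class of recursive functions that is behaviorally correctly identifiable with a fixed number of anomalies can be approximated with density 1. We improve the conclusion to uniform density 1, and prove lower bounds on further improvement. Divide the experiments effectively into finite batches of unbounded size. With one anomaly, all sufficiently late hypotheses together can be held to one error per batch. With two anomalies, there is a class for which no bound per batch is possible, even one depending on the target. On this class no learner combines $\mathbf{Bc}^*$-identification with positive uniform density, although each can be achieved separately. We also determine exactly which nondecreasing bounds on the number of anomalies guarantee uniform density 1.

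## 1 Introduction

Fulk and Jain (1994) model scientific progress as the growth of the set of experiments on which the present theory and all its successors are right. One machine approximates every recursive function in this sense. However, no positive density of these sets can be guaranteed for all recursive functions.

Their last theorem identifies a case in which the sets can be large: $\mathbf{Bc}^a\subseteq\mathbf{DAp}^1$ for every finite $a$. That is, if almost all hypotheses of some learner have at most $a$ anomalies, then another learner achieves density 1. The method is to change hypotheses rarely.

This method does not stop the anomalies of different hypotheses from falling side by side. They may fill long stretches of consecutive experiments. Fulk and Jain introduce the criteria $\mathbf{UDAp}^d$, based on the uniform density of Royer (1986), to exclude such stretches. They show that $\mathbf{DAp}^1\not\subseteq\mathbf{UDAp}^d$ for $d>0$, but do not compare $\mathbf{UDAp}^d$ with $\mathbf{Bc}^a$. We know of no later improvement of their inclusion.

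We ask how well a learner can keep the errors of its successive hypotheses apart. The errors counted below are those of all sufficiently late hypotheses taken together.

* **Any fixed number of anomalies.** We prove $\mathbf{Bc}^a\subseteq\mathbf{UDAp}^1$. The number of errors in long intervals can be kept below any prescribed recursive, nondecreasing, unbounded function of their length (Theorem 8).
* **One anomaly.** For any effective division of the experiments into finite batches, there is a learner with at most one error per batch. It also $\mathbf{Bc}^*$-identifies the class (Theorem 11).
* **Two anomalies.** There is a class in $\mathbf{Bc}^2$ such that, for every such division with unbounded batch sizes, every learner has unboundedly many errors per batch on some target. Moreover, every $\mathbf{Bc}^*$-learner for this class has arbitrarily long runs of errors on some target (Theorem 12).
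* **A growing number of anomalies.** Allow the $n$-th hypothesis $g(n)$ anomalies, where $g$ is nondecreasing. If some recursive, nondecreasing, unbounded function lies below $g$, no positive uniform density can be guaranteed. Otherwise uniform density 1 can be guaranteed (Theorem 14).

Fulk and Jain conjectured that no machine both approximates and $\mathbf{Bc}^*$-identifies all recursive functions. Gao, Stephan and Zilles (2015) refuted this conjecture. Theorem 12 shows that the two goals do conflict when positive uniform density is required, and that two anomalies suffice to produce the conflict.

Patching and self-describing classes are standard tools; see Case and Smith (1983). Trusting a hypothesis whose allowance of anomalies has been used up is an idea from Daley (1983). Our lower bounds use nested searches in which an endless search itself yields a counterexample, as does Fulk and Jain's proof that the recursive functions cannot be approximated with a fixed positive density.

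## 2 Notation

$N$ denotes the natural numbers and $\mathcal R$ the class of total recursive functions. We fix an acceptable numbering $\varphi$ with step counting functions $\Phi$ (Rogers (1967)). "Almost all" means all but finitely many. An *order* is a nondecreasing unbounded function from $N$ to $N$. An *interval* is a finite set of consecutive numbers, and its length is its cardinality.

A *word* is a finite sequence of numbers, also regarded as a finite function. We write $|\sigma|$ for length, $\sigma\tau$ for concatenation, $\sigma\subseteq\tau$ for the prefix relation, and $\Lambda$ for the empty word. The word formed by the first $n$ values of $f$ is $f[n]$. Words are identified with their codes.

Relative to a total function $f$, a partial function $\eta$ makes a *mistake* at $x$ if $\eta(x)$ is defined and differs from $f(x)$. It has an *anomaly* at $x$ if it makes a mistake or is undefined there. We use the same terms for programs. We write $\eta=^af$ if there are at most $a$ anomalies, and $\eta=^*f$ if there are finitely many.

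The program $\mathrm{patch}(i,\sigma)$, obtained effectively, computes $\sigma(x)$ for $x<|\sigma|$ and $\varphi_i(x)$ elsewhere.

## 3 Preliminaries

An inductive inference machine (IIM) is a total recursive map $\mathbf M$ from words to programs. A machine identifies a class if it identifies each member. The name of a criterion also denotes the collection of subclasses of $\mathcal R$ that some machine identifies under it.

**Definition 1** (see Case and Smith (1983)) Let $a\in N\cup\{*\}$. $\mathbf M$ *$\mathbf{Bc}^a$-identifies* $f$ if $\varphi_{\mathbf M(f[n])}=^af$ for almost all $n$. For $g:N\to N$, the criterion $\mathbf{Bc}^g$ is defined with $g(n)$ in place of $a$.

The *density* and *uniform density* of $A\subseteq N$ are
$$\mathbf d(A)=\liminf_{\ell\to\infty}\frac{\mathrm{card}(A\cap[0,\ell))}{\ell},\qquad \mathbf{ud}(A)=\lim_{\ell\to\infty}\ \inf_{\mathrm{card}(I)\ge\ell}\frac{\mathrm{card}(A\cap I)}{\mathrm{card}(I)},$$
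where $I$ ranges over intervals.

**Definition 2** (Fulk and Jain (1994)) $\mathbf M$ *$\mathbf{Ap}$-identifies* $f$ if there is a chain $S_0\subseteq S_1\subseteq\cdots$ with union $N$ such that $\varphi_{\mathbf M(f[n])}$ agrees with $f$ on $S_n$ for each $n$, and infinitely many of the differences $S_{n+1}-S_n$ are infinite. The criterion $\mathbf{DAp}^d$ also requires $\lim_n\mathbf d(S_n)\ge d$. The criterion $\mathbf{UDAp}^d$ instead requires $\lim_n\mathbf{ud}(S_n)\ge d$.

It is convenient to work with the experiments that must be left out of $S_n$.

**Definition 3** The *error set* $E_n(\mathbf M,f)$ consists of all $x$ at which some program $\mathbf M(f[m])$ with $m\ge n$ has an anomaly.

Any $S_n$ as in Definition 2 is disjoint from $E_n(\mathbf M,f)$. The next lemma gives a converse.

**Lemma 4** *Suppose that $\varphi_{\mathbf M(\sigma)}$ extends $\sigma$ for every $\sigma$, and that $G=N-E_r(\mathbf M,f)$ is infinite. Then $\mathbf M$ $\mathbf{Ap}$-identifies $f$. It $\mathbf{DAp}^1$-identifies $f$ if $\mathbf d(G)=1$, and $\mathbf{UDAp}^1$-identifies $f$ if $\mathbf{ud}(G)=1$.*

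PROOF. Choose an infinite $A\subseteq G$ whose gaps tend to infinity, and split it into infinite sets $A_0,A_1,\ldots$. Put
$$S_n=N-\Big(E_n(\mathbf M,f)\cup\bigcup_{k\ge n}A_k\Big).$$
These sets increase, and their union is $N$ because $x\notin E_n(\mathbf M,f)$ for $n>x$. For $n\ge r$ we have $A_n\subseteq S_{n+1}-S_n$ and $G-A\subseteq S_n$. Removing $A$ changes neither kind of density. □

Given $\mathbf M$ and $j\le|\sigma|$, the number of mistakes of the $j$-th hypothesis that are *visible* in $\sigma$ is
$$\mathrm{vis}(j,\sigma)=\mathrm{card}\{y<|\sigma| : \Phi_{\mathbf M(\sigma[j])}(y)\le|\sigma|\text{ and }\varphi_{\mathbf M(\sigma[j])}(y)\ne\sigma(y)\}.$$
This function is recursive. As $m$ grows, $\mathrm{vis}(j,f[m])$ increases to the number of mistakes of $\mathbf M(f[j])$.

## 4 Bounded Anomalies and Uniform Density

In this section $\rho$ is a positive, strictly increasing recursive function.

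**Definition 5** A set $A$ is *$\rho$-sparse* if there is a $c$ with the following property. For every sufficiently large $j$, there is a set $F_j$ of at most $cj$ numbers such that each interval of length at most $\rho(j)$ contains at most $c$ elements of $A-F_j$.

Finite sets are $\rho$-sparse. So are subsets, finite unions and translates of $\rho$-sparse sets. Hence the numbers within a fixed distance of a $\rho$-sparse set form a $\rho$-sparse set.

The main step does not involve learning. We restrict the domains of all programs at once, so that their mistakes cannot cluster and total programs lose little.

**Lemma 6** *There is a recursive function* trim*, with $\varphi_{\mathrm{trim}(i)}\subseteq\varphi_i$ for all $i$, such that:*

*(a) For every total $f$ and every $a\in N$, the mistakes of all the programs $\mathrm{trim}(i)$ for which $i$ makes at most $a$ mistakes together form a $\rho$-sparse set.*

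*(b) If $\varphi_i$ is total, then $N-\mathrm{domain}(\varphi_{\mathrm{trim}(i)})$ is $\rho$-sparse.*

PROOF. The idea is that a program stays silent near any point where a similar program has already given a different answer. Both "near" and "similar" become more inclusive as the index grows. The programs that silence a fixed program therefore also silence one another.

Cut $N$ into consecutive intervals $B_0,B_1,\ldots$, where $B_k$ has length $\rho(k)$. Let $B_{\le k}=B_0\cup\cdots\cup B_k$. A program $i$ *arrives* at $k$ if $i\le k$ and $\varphi_i$ is defined on all of $B_{\le k}$. Order the arrivals at $k$ by $\max\{\Phi_i(x):x\in B_{\le k}\}$, breaking ties by index. Once $i$ has arrived, the list of earlier arrivals can be computed.

By recursion along this order, an arriving program $i$ *claims* $x\in B_k$ unless there are an earlier arrival $i'$ and a point $y\in B_k$ such that

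1. $i'$ claims $y$ and $\varphi_{i'}(y)\ne\varphi_i(y)$;
2. $|x-y|\le\rho(i)$;
3. $\varphi_i$ and $\varphi_{i'}$ differ at no more than $i$ points of $B_{\le k}$.

Let $\varphi_{\mathrm{trim}(i)}$ be the restriction of $\varphi_i$ to the points that $i$ claims.

Fix $f$ and $a$. Call $i$ a *witness* for $y\in B_k$ if $i$ claims $y$, $\varphi_i(y)\ne f(y)$, and $i$ makes at most $a$ mistakes in $B_{\le k}$. Let $X_a$ be the set of points that have a witness. We show that $X_a$ is $\rho$-sparse.

Let $j\ge2a$, and let $F_j$ consist of the points with a witness less than $j$. No program witnesses $a+1$ points, as one sees by considering the largest of them. Thus $\mathrm{card}(F_j)\le aj$.

Let $I$ be an interval of length at most $\rho(j)$. Every point of $X_a-F_j$ lies in some $B_k$ with $k\ge j$, and $I$ meets at most two such blocks. Fix one, and suppose that $Y=(X_a-F_j)\cap I\cap B_k$ is nonempty. Choose a witness for each point of $Y$. Let $i$ be the last of these to arrive at $k$, and let it be the witness chosen for $x\in Y$.

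Consider $y\in Y$ with chosen witness $i'\ne i$. Conditions 2 and 3 hold, since $i\ge j\ge2a$. As $i$ claims $x$, condition 1 fails. Hence $\varphi_i(y)=\varphi_{i'}(y)\ne f(y)$. So every point of $Y$ is a mistake of $i$, and $\mathrm{card}(Y)\le a$. Therefore $X_a$ is $\rho$-sparse with $c=2a$. This proves (a).

For (b), take $f=\varphi_i$ and $a=i$. The program $i$ arrives at every $k\ge i$. If it does not claim $x\in B_k$ for such a $k$, then conditions 1 and 3 give $y\in X_i$. By condition 2, $x$ is within distance $\rho(i)$ of the $\rho$-sparse set $X_i$. □

The function trim does not depend on $a$. We can therefore let the bound on mistakes vary with the target.

**Definition 7** $\mathbf M$ *boundedly identifies* $f$ if it $\mathbf{Bc}^*$-identifies $f$ and, for some $a\in N$, almost all the programs $\mathbf M(f[n])$ make at most $a$ mistakes.

**Theorem 8** *For every IIM $\mathbf M$ and every recursive order $h$, there is an IIM $\mathbf M'$ that $\mathbf{UDAp}^1$-identifies every $f$ boundedly identified by $\mathbf M$. Moreover, for each such $f$ there are $n$ and $c$ such that:*

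*(a) Every sufficiently long interval $I$ contains at most $h(\mathrm{card}(I))$ elements of $E_n(\mathbf M',f)$.*

*(b) For every $\ell$, almost all intervals of length $\ell$ contain at most $c$ elements of $E_n(\mathbf M',f)$.*

**Corollary 9** *$\mathbf{Bc}^a\subseteq\mathbf{UDAp}^1$ for every $a\in N$.*

PROOF OF THEOREM 8. We may assume $h(\ell)\le\sqrt\ell$. Choose $\rho$ with $h(\rho(j))\ge j^2$, and apply Lemma 6.

On $x<|\sigma|$, the program $\mathbf M'(\sigma)$ outputs $\sigma(x)$. On any other $x$, it dovetails the programs
$$\mathrm{trim}\big(\mathrm{patch}(\mathbf M(\sigma[j]),\sigma[m])\big),\qquad j\le m\le|\sigma|,\quad \mathrm{vis}(j,\sigma)\le j,$$
and outputs the first value obtained.

Let $\mathbf M$ boundedly identify $f$. Choose $a$ so that every $\mathbf M(f[j])$ with $j\ge a$ has finitely many anomalies and at most $a$ mistakes. If $j<a$ and $\mathbf M(f[j])$ makes more than $j$ mistakes, then $\mathrm{vis}(j,f[n])>j$ for all large $n$. So for large $n$, the program $\mathbf M'(f[n])$ uses only trimmed versions of programs with at most $a$ mistakes. By Lemma 6(a), the mistakes of all these $\mathbf M'(f[n])$ lie in one $\rho$-sparse set.

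Choose $m\ge a$ so that $i=\mathrm{patch}(\mathbf M(f[a]),f[m])$ computes $f$. Every $\mathbf M'(f[n])$ with $n\ge m$ includes $\mathrm{trim}(i)$ in its search. By Lemma 6(b), the points where these programs diverge also lie in one $\rho$-sparse set.

Thus $E=E_n(\mathbf M',f)$ is $\rho$-sparse for some $n$, say with constant $c$. If $j$ is large and $\rho(j-1)<\mathrm{card}(I)\le\rho(j)$, then
$$\mathrm{card}(E\cap I)\le c(j+1)\le(j-1)^2\le h(\mathrm{card}(I)).$$
This proves (a), and Lemma 4 gives $\mathbf{UDAp}^1$-identification. For (b), take a large $j$ with $\rho(j)\ge\ell$. Almost all intervals of length $\ell$ miss $F_j$. □

## 5 One Anomaly and Two Anomalies

We next ask whether the number of errors can be bounded by a constant when the groups of experiments are specified in advance.

**Definition 10** A *schedule* is a partition of $N$ into nonempty finite sets $V_0,V_1,\ldots$, called *batches*, such that a complete list of $V_k$ can be computed from $k$. It is *unbounded* if the sizes of its batches are unbounded.

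Batches need not be intervals. A recursive change in the encoding of experiments carries schedules to schedules.

**Theorem 11** *For every $\mathcal C\in\mathbf{Bc}^1$ and every schedule, some IIM $\mathbf M'$ both $\mathbf{Ap}$-identifies and $\mathbf{Bc}^*$-identifies $\mathcal C$, and has the following property. For each $f\in\mathcal C$ there is an $n$ such that $E_n(\mathbf M',f)$ contains at most one point of each batch.*

One point cannot be replaced by none, since $\mathbf{Bc}^1\ne\mathbf{Bc}^0$ (Case and Smith (1983)).

PROOF. Suppose a hypothesis has its only anomaly inside a batch. Then it correctly predicts all the data before that batch. So it can compute the hypothesis that will be held when the batch is reached, and check itself against it.

Let $\mathbf M$ $\mathbf{Bc}^1$-identify $\mathcal C$. By merging batches in pairs, we may assume that each has at least two points. For $j\le|\sigma|$, put $\eta_{j,\sigma}=\varphi_{\mathrm{patch}(\mathbf M(\sigma[j]),\sigma)}$. Call $j$ *admissible* for $\sigma$ if $\mathrm{vis}(j,\sigma)\le1$.

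For a batch $V$ and a word $\tau$ of length $\min V$, search in a fixed effective way for a $j$ admissible for $\tau$ with $\eta_{j,\tau}$ defined on all of $V$. Let $\mathrm{ref}_{\tau,V}$ be the restriction of this function to $V$. It is empty if the search does not end.

On $x<|\sigma|$, the program $\mathbf M'(\sigma)$ outputs $\sigma(x)$. Otherwise, let $V$ be the batch of $x$ and let $b=\min V$. The program searches for a $j$ admissible for $\sigma$ such that $\eta_{j,\sigma}(x)$ is defined and either

1. $\mathrm{vis}(j,\sigma)=1$, or
2. $\eta_{j,\sigma}$ is defined below $b$, and $\mathrm{ref}_{\tau,V}(x)=\eta_{j,\sigma}(x)$ for $\tau=\eta_{j,\sigma}[b]$.

It outputs $\eta_{j,\sigma}(x)$ for the first $j$ found.

Fix $f\in\mathcal C$, and choose $j_0$ with $\varphi_{\mathbf M(f[j])}=^1f$ for $j\ge j_0$. A hypothesis with two or more mistakes eventually becomes inadmissible, and a single anomaly is eventually patched. So there is an $n_1\ge j_0$ such that, for $m\ge n_1$:

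* $j_0$ is admissible for $f[m]$, and $\eta_{j_0,f[m]}=f$;
* if $j$ is admissible for $f[m]$, then $\eta_{j,f[m]}$ makes at most one mistake, and it makes none if $j<j_0$ or $\mathrm{vis}(j,f[m])=1$.

For each batch $V$ with $\min V\ge n_1$, the function $\mathrm{ref}_{f[\min V],V}$ is therefore defined on $V$ and makes at most one mistake. Let $H$ be the set of all these mistakes. Choose $n\ge n_1$ above every element of the remaining batches.

Let $x\ge m\ge n$. If $x\notin H$, then $j_0$ satisfies condition 2, so $\mathbf M'(f[m])$ converges on $x$. Suppose that $\mathbf M'(f[m])$ outputs a wrong value at $x$, using $j$. Then condition 1 fails, and $x$ is the only mistake of $\eta_{j,f[m]}$. Thus condition 2 holds with $\tau=f[b]$, and $x\in H$. It follows that $E_n(\mathbf M',f)\subseteq H$. Lemma 4 gives $\mathbf{Ap}$-identification.

For $m\ge n$, the program $\mathbf M'(f[m])$ makes at most $m+1$ mistakes. It remains to show that it is total for large $m$. If some $\mathbf M(f[j])$ with $j\ge j_0$ makes a mistake, then for large $m$ this $j$ satisfies condition 1 and $\eta_{j,f[m]}=f$. If none does, then $H$ is empty. In both cases $\mathbf M'(f[m])$ is total for large $m$. □

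With two anomalies, one can conceal the future data while the other lies in the batch. The next theorem shows that no method overcomes this.

**Theorem 12** *There is a class $\mathcal C\in\mathbf{Bc}^2$ such that the following hold for every IIM $\mathbf M$.*

*(a) For every unbounded schedule $(V_k)$, there is an $f\in\mathcal C$ such that $\sup_k\mathrm{card}(E_n(\mathbf M,f)\cap V_k)=\infty$ for every $n$.*

*(b) For every $c$, there is an $f\in\mathcal C$ with the following property. For every $n$, there is an $\ell$ such that infinitely many intervals of length $\ell$ contain more than $c$ elements of $E_n(\mathbf M,f)$.*

*(c) If $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal C$, there is an $f\in\mathcal C$ such that every $E_n(\mathbf M,f)$ contains arbitrarily long intervals.*

By (a), the order $h$ in Theorem 8 cannot be replaced by a constant, even if only the intervals of one unbounded schedule are tested. By (b), the constant in Theorem 8(b) must depend on the target. Part (c) and Corollary 9 give the following.

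**Corollary 13** *There is a class in $\mathbf{Bc}^2\cap\mathbf{UDAp}^1$ that no IIM simultaneously $\mathbf{Bc}^*$-identifies and $\mathbf{UDAp}^d$-identifies, for any $d>0$.*

We first set up a framework that is used again in Section 6. For $g:N\to N$, let
$$\mathcal C_g=\{f\in\mathcal R:\ \lambda x.\varphi_{f(0)}(\langle f[n],x\rangle)=^{g(n)}f\text{ for almost all }n\}.$$
By the s-m-n theorem, $\mathcal C_g\in\mathbf{Bc}^g$.

Our constructions have a parameter $e$ and enumerate partial functions $\psi_\sigma$, one for each word $\sigma$. By Kleene's recursion theorem, we may assume that $\varphi_e(\langle\sigma,x\rangle)=\psi_\sigma(x)$. All the $\psi_\sigma$ start empty. They change only by the following operation: for $\sigma\subseteq w$, to *commit $\sigma$ to $w$* is to set $\psi_\sigma(x)=w(x)$ at every $x<|w|$ where $\psi_\sigma$ is still undefined.

Each call of a procedure has finitely many *entry words*. They have equal length and begin with $e$. Two conditions will be maintained.

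**(I1)** When a call starts, $\psi_\sigma$ is empty for every $\sigma$ extending an entry word.

**(I2)** The call commits only such $\sigma$. If it returns, it has committed them only to words no longer than its output words.

PROOF OF THEOREM 12. Let $\mathcal C=\mathcal C_g$ for the constant function $g=2$.

We want to make $\mathbf M$ wrong at many points of one finite set of positions, called a *window*. To add a point, we wait until $\mathbf M$ predicts most of the window and then change a predicted value. We also change one earlier value, the *pointer*. This selects a branch of the data whose hypotheses were prepared in advance for that particular change. The hypotheses before the pointer acquire two anomalies, and those after it acquire no new ones.

Suppose that one of the three parts fails for $\mathbf M$. The construction uses a recursive tolerance $\theta(t)$ and an effective rule $\mathrm{win}(n,\ell)$ that lists $\ell$ numbers, all at least $n$.

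* For (a), let $\theta(t)=t$, and choose $\mathrm{win}(n,\ell)$ inside a single batch.
* For (b), let $\theta(t)=c$ and $\mathrm{win}(n,\ell)=[n,n+\ell)$.
* For (c), use the choices for (b) with $c=0$.

List a window $W$ as $W(0)<W(1)<\cdots$. Put $W(P)=\{W(p):p\in P\}$, and let $W_{<\ell}$ consist of the first $\ell$ elements of $W$. Let $w\oplus A$ be the word $w$ with 1 written at the positions in $A$.

Let $\pi\subseteq w$. At a given moment, $w$ is *sound above* $\pi$ if, for all $\sigma$ with $\pi\subseteq\sigma\subseteq w$, the function $\psi_\sigma$ is defined only below $|w|$ and at most two of its values disagree with $w$. A position $x<|w|$ is *spoiled in $w$ above $\pi$* if $\varphi_{\mathbf M(\tau)}(x)$ is defined and differs from $w(x)$ for some $\tau$ with $\pi\subseteq\tau\subseteq w$.

**Specifications.** The procedure $\mathrm{Solve}(L;\Pi,\ell,P)$ receives a nonempty set $\Pi$ of entry words and a set $P(\pi)\subseteq[0,\ell)$ for each $\pi\in\Pi$. It returns $(v,W,Z)$ such that:

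* $W$ consists of at least $\ell$ positions in the $v$-part of the words $\pi v$, and these words are 0 on $W_{<\ell}$;
* $Z\subseteq W-W_{<\ell}$ and $\mathrm{card}(Z)=L$;
* for every $\pi\in\Pi$, the output word $\pi v\oplus W(P(\pi))$ is sound above $\pi$, and every point of $Z$ is spoiled in it above $\pi$.

A call $\mathrm{Solve}(L+1;\Pi,\ell,P)$, with $\Pi=\{\pi_1,\ldots,\pi_q\}$, uses a subprocedure $\mathrm{Serve}(j,U)$. Here $1\le j\le q+1$, and $U$ is a nonempty finite set of words of equal length. The entry words are $\pi_iu$ for $1\le i\le q$ and $u\in U$. It returns $(v,W,Z,\xi)$ such that:

* $W$ consists of at least $\ell$ positions in the $v$-part of the words $\pi_iuv$, and $Z\subseteq W-W_{<\ell}$ has $L$ elements;
* $\xi:U\to W-(W_{<\ell}\cup Z)$ is injective, and the words $\pi_iuv$ are 0 on $W_{<\ell}$ and on the range of $\xi$;
* each output word
$$w_{i,u}=\pi_iuv\oplus\big(W(P(\pi_i))\cup\{\xi(u)\}\big)$$
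is sound above $\pi_iu$;
* every point of $Z$ is spoiled in $w_{i,u}$ above $\pi_iu$, and so is $\xi(u)$ if $i\ge j$.

**Procedures.**

$\mathrm{Solve}(0;\Pi,\ell,P)$. Let $n$ be the length of the entry words. Return a sufficiently long word of zeros, $W=\mathrm{win}(n,\ell)$, and $Z=\emptyset$.

$\mathrm{Solve}(L+1;\Pi,\ell,P)$. Call $\mathrm{Serve}(1,\{\Lambda\})$, obtaining $(v,W,Z,\xi)$. Define $v'$ by $\pi_1v'=\pi_1v\oplus\{\xi(\Lambda)\}$. Return $(v',W,Z\cup\{\xi(\Lambda)\})$.

$\mathrm{Serve}(q+1,U)$. List $U$ as $u_0,\ldots,u_{p-1}$. Let $\Pi'$ be the set of all $\pi_iu_k$, and put $P'(\pi_iu_k)=P(\pi_i)\cup\{\ell+k\}$. Call $\mathrm{Solve}(L;\Pi',\ell+p,P')$. Return its result, with $\xi(u_k)=W(\ell+k)$.

$\mathrm{Serve}(j,U)$ for $j\le q$. Put $D_0=\Lambda$ and begin round 1.

> **Round $t$.**
>
> 1. Put $R_t=\theta(t)\,\mathrm{card}(U)+1$ and $U_t=\{uD_{t-1}r : u\in U,\ 1\le r\le R_t\}$. The position of $r$ is the pointer of this round. Call $\mathrm{Serve}(j+1,U_t)$, obtaining $(v_t,W_t,Z_t,\xi_t)$.
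>
> 2. Define $D_t$, which does not depend on $u$, by
> $$\pi_juD_t=\pi_juD_{t-1}0v_t\oplus W_t(P(\pi_j)).$$
> For each $u\in U$, commit every $\sigma$ with $\pi_ju\subseteq\sigma\subseteq\pi_juD_t$ to $\pi_juD_t$.
>
> 3. Call a round $s\le t$ *confirmed* if, for every $u\in U$, there is a $\tau_u$ with $\pi_ju\subseteq\tau_u\subseteq\pi_juD_{s-1}$ such that, for all but at most $\theta(s)$ points $y\in W_s$, the program $\mathbf M(\tau_u)$ halts on $y$ within $t$ steps with value $(\pi_juD_s)(y)$. If no round is confirmed, begin round $t+1$.
>
> 4. Otherwise fix a confirmed $s$ and the words $\tau_u$. Choose $r\in\{1,\ldots,R_s\}$ such that, for every $u\in U$, the point $\xi_s(uD_{s-1}r)$ is not among the exceptions for $\tau_u$. Write $D_t=D_sD'$, and return
> $$v=D_{s-1}\,r\,v_sD',\qquad W=W_s,\qquad Z=Z_s,\qquad \xi(u)=\xi_s(uD_{s-1}r).$$
>
> **End round $t$.**

The choice in step 4 is possible. Since $\xi_s$ is injective, each $u$ excludes at most $\theta(s)$ values of $r$.

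*Claim 1. A call that starts with (I1) satisfies (I2), and meets its specification if it returns.*

We use induction on $L$ and, for Serve, downward induction on $j$. The first three procedures meet their specifications directly. Consider $\mathrm{Serve}(j,U)$ with $j\le q$. The entry words of the inner call in round $t$ are longer than every word committed in the earlier rounds. So (I1) holds for that call, and (I2) follows for the present call.

Suppose that step 4 is reached. Then $w_{i,u}$ is the output word of the inner call of round $s$ for the entry word $\pi_iuD_{s-1}r$, followed by $D'$. It therefore inherits the spoiling of $Z$, and of $\xi(u)$ when $i>j$. The conditions on $W$, $Z$, $\xi$ and the zero positions are also inherited.

For $i=j$, the word $\pi_juD_s$ is 0 at $\xi(u)$. By the choice of $r$,
$$\varphi_{\mathbf M(\tau_u)}(\xi(u))=0\ne1=w_{j,u}(\xi(u)).$$
As $\pi_ju\subseteq\tau_u\subseteq w_{j,u}$, the point $\xi(u)$ is spoiled in this word too.

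For soundness, let $\pi_iu\subseteq\sigma\subseteq w_{i,u}$.

*Case 1: $\sigma\subseteq\pi_iuD_{s-1}$.* No inner call has committed $\sigma$, because it is 0 at every pointer of the present call that it reaches. If $i\ne j$, then $\psi_\sigma$ is empty. If $i=j$, then $\psi_\sigma=\pi_juD_t$. This word differs from $w_{j,u}$ exactly at the pointer of round $s$ and at $\xi(u)$.

*Case 2: $\sigma$ extends $\pi_iuD_{s-1}r$.* Only the inner call of round $s$ can have committed $\sigma$. Indeed, earlier rounds involve shorter words, and all later commitments are to words with 0 at the pointer of round $s$. If $\sigma$ is a prefix of the inner output word, the soundness of that word applies. If $\sigma$ is longer, then $\psi_\sigma$ is empty by (I2).

This proves Claim 1.

Every returned window is a value of win. In (b) and (c), $\mathrm{card}(U_t)=\mathrm{card}(U)(c\,\mathrm{card}(U)+1)$ does not depend on $t$. The same induction then shows that the size of a returned window depends only on $L$, $\mathrm{card}(\Pi)$, $\ell$ and, for Serve, on $j$ and $\mathrm{card}(U)$. In (c), every $U$ is a singleton, and $\mathrm{Solve}(L;\Pi,\ell,P)$ returns a window of size $\ell+L$.

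*Claim 2. Every call made in the construction returns.*

By the same induction, it suffices to rule out a call $\mathrm{Serve}(j,U)$ that completes infinitely many rounds. Suppose there is one, and put $f_u=\bigcup_t\pi_juD_t$ for $u\in U$. This function is recursive and $f_u(0)=e$. As in Case 1, $\psi_\sigma=f_u$ for every prefix $\sigma$ of $f_u$ extending $\pi_ju$. Hence $f_u\in\mathcal C$.

For each $u$, there is an $m\ge|\pi_ju|$ such that $\mathbf M(f_u[m])$ has at most $\theta(s)$ anomalies in $W_s$ for all large $s$. The reason depends on the part assumed to fail.

* In (a), some error set of $f_u$ has boundedly many points per batch. Each $W_s$ lies in a batch, and $\theta(s)\to\infty$.
* In (b), the $W_s$ are disjoint intervals of one length. Some error set of $f_u$ has at most $c$ points in almost all of them.
* In (c), the $W_s$ are disjoint, and $\mathbf M(f_u[m])$ has finitely many anomalies for large $m$.

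Since $U$ is finite, one large $s$ works for all $u$, with each $f_u[m]\subseteq\pi_juD_{s-1}$. This round is eventually confirmed, a contradiction. Claim 2 follows.

**The construction.** Let $L_s=s+1$ in (a) and (c), and $L_s=c+1$ in (b). Let $w_0$ be the one-letter word $e$.

> **Stage $s$.** Call $\mathrm{Solve}(L_s;\{w_s0\},0,P)$ with $P(w_s0)=\emptyset$, obtaining $(v,W^s,Z^s)$. Put $w_{s+1}=w_s0v$. Commit every prefix of $w_{s+1}$ to $w_{s+1}$, and begin stage $s+1$.

The word $w_s0$ is longer than every word committed earlier, so (I1) holds. All stages end, and $f=\bigcup_sw_s$ is recursive.

Let $\sigma$ be a prefix of $f$ with $|w_s|<|\sigma|\le|w_{s+1}|$. By soundness, $\psi_\sigma$ makes at most two mistakes when the call of stage $s$ returns. From then on, $\sigma$ is committed only to longer and longer prefixes of $f$. Thus $\psi_\sigma=^2f$, and $f\in\mathcal C$.

For every $n$, we have $Z^s\subseteq E_n(\mathbf M,f)$ for all large $s$. In (a), $Z^s$ consists of $s+1$ points of one batch. In (b), the sets $Z^s$ have $c+1$ points each and lie in disjoint intervals of one length. In (c), $Z^s=W^s$ is an interval of length $s+1$. In each case $f$ satisfies the part that was assumed to fail. □

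## 6 A Growing Number of Anomalies

Corollary 9 does not survive any effective growth in the number of anomalies, however slow.

**Theorem 14** *Let $g:N\to N$ be nondecreasing.*

*(a) If no recursive order is pointwise at most $g$, then $\mathbf{Bc}^g\subseteq\mathbf{UDAp}^1$.*

*(b) Otherwise, some class in $\mathbf{Bc}^g$ belongs to $\mathbf{UDAp}^d$ for no $d>0$.*

PROOF. (a) Let $f$ be recursive, with $\varphi_{\mathbf M(f[j])}=^{g(j)}f$ for $j\ge j_0$. Suppose that $\mathbf M$ does not boundedly identify $f$. By searching, we can then compute $j_1<j_2<\cdots$ above $j_0$ such that $\mathbf M(f[j_i])$ makes at least $i$ mistakes. Thus $g(j_i)\ge i$, and $n\mapsto\mathrm{card}\{i\ge1:j_i\le n\}$ is a recursive order below $g$, a contradiction. So Theorem 8 applies.

(b) We may assume that $g$ is a recursive order. Suppose that $\mathbf M$ $\mathbf{UDAp}^d$-identifies $\mathcal C_g$, and fix an integer $K>1/d$. For every $f\in\mathcal C_g$ there is an $n$ such that every sufficiently long interval $I$ satisfies
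$$\mathrm{card}(I-E_n(\mathbf M,f))\ge\mathrm{card}(I)/K.\tag{1}$$
We use (1) to spoil a further fraction $1/K$ of a long interval, and then pass to a subinterval short enough for the allowance $g$.

We use the framework of Section 5. The procedure $\mathrm{Spoil}(k,\pi,\ell)$ has entry word $\pi$. It is called with $0\le k\le K+1$, $\ell\ge1$ and $g(|\pi|)\ge(K+1)\ell$. It returns an output word $w\supseteq\pi$, an interval $I\subseteq[|\pi|,|w|)$ of length $\ell$, and a set $Z\subseteq I$ such that:

(i) $\mathrm{card}(Z)\ge k\ell/K$;

(ii) for each $x\in Z$, there is a $\tau$ with $\pi\subseteq\tau\subseteq w$ and $|\tau|\le\min I$ such that $\varphi_{\mathbf M(\tau)}(x)$ is defined and differs from $w(x)$;

(iii) for $\pi\subseteq\sigma\subseteq w$, at most $k\,g(|\sigma|)/(K+1)$ values of $\psi_\sigma$ disagree with $w$.

For $k=0$, return $\pi0^\ell$, its last $\ell$ positions, and $\emptyset$. For $\mathrm{Spoil}(k+1,\pi,\ell)$, put $w_0=\pi$ and begin round 1.

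> **Round $t$.**
>
> 1. Extend $w_{t-1}$ by at least one zero to a word $\pi_t$ with $g(|\pi_t|)\ge(K+1)t\ell$. Call $\mathrm{Spoil}(k,\pi_t,t\ell)$, obtaining $(w_t,I_t,Z_t)$. Commit every $\sigma$ with $\pi\subseteq\sigma\subseteq w_t$ to $w_t$.
>
> 2. For $1\le s\le t$, let $Y_s$ consist of the $x\in I_s-Z_s$ on which $\mathbf M(\pi_s)$ halts within $t$ steps with value $w_t(x)$. If no $s$ has $\mathrm{card}(Y_s)\ge s\ell/K$, begin round $t+1$.
>
> 3. Otherwise fix such an $s$. Cut $I_s$ into $s$ intervals of length $\ell$. By averaging, one of them, $I$, contains at least $(k+1)\ell/K$ points of $Y_s\cup Z_s$. Obtain $w$ from $w_t$ by writing, on $I\cap Y_s$, a number that has occurred in no word so far. Return $w$, $I$ and $Z=I\cap(Y_s\cup Z_s)$.
>
> **End round $t$.**

We show by induction on $k$ that each call returns and meets its specification. Conditions (I1) and (I2) hold because $\pi_t$ is longer than every word committed in earlier rounds.

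After step 1 of round $t$, each $\psi_\sigma$ with $\pi\subseteq\sigma\subseteq w_t$ is defined exactly below $|w_t|$. Its disagreements with $w_t$ can come only from the inner call, if there is one, with $\pi_s\subseteq\sigma\subseteq w_s$. So there are at most $k\,g(|\sigma|)/(K+1)$ of them.

Suppose there are infinitely many rounds. Then $f=\bigcup_tw_t$ is recursive, and the bound just obtained gives $f\in\mathcal C_g$. Take $n$ as in (1). For large $s$ we have $|\pi_s|\ge n$, so $Z_s\subseteq E_n(\mathbf M,f)$, and (1) applies to $I_s$. Hence $\mathbf M(\pi_s)$ is correct on at least $s\ell/K$ points of $I_s-Z_s$. Step 2 eventually detects this, a contradiction.

The call therefore returns, and (i) holds. For (ii), use $\tau=\pi_s$ at the points of $I\cap Y_s$, and the words supplied by the inner call at the points of $I\cap Z_s$. All these words have length at most $\min I_s$, so they remain prefixes of $w$.

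For (iii), a prefix $\sigma$ of $w$ that contains the new number has $\psi_\sigma$ empty. Any other prefix extending $\pi$ is also a prefix of $w_t$. It gains at most $\ell\le g(|\sigma|)/(K+1)$ disagreements. This completes the induction.

Finally, let the construction consist of the call $\mathrm{Spoil}(K+1,\pi,1)$, where $\pi$ is $e$ followed by enough zeros that $g(|\pi|)\ge K+1$. By (i), it returns a subset of a one-point interval with more than one element. This is impossible. □

## 7 Further Considerations and Open Problems

Theorem 12 does not depend on unbounded function values. Code $e$ by an initial word $1^e0$. Replace the pointer value $r$ in round $t$ by the word $0^{r-1}10^{R_t-r}$, and the value 0 by $0^{R_t}$. Changing a pointer still costs one anomaly. A prefix that ends inside the pointer either falls under Case 1 of the proof or has not been committed. So the theorem also holds for a class of $\{0,1\}$-valued functions.

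Ordinary density behaves differently from uniform density. Fulk and Jain's method of slowing down the learner gives $\mathbf{Bc}^g\subseteq\mathbf{DAp}^1$ for every recursive $g$. Let $\mathbf M'(\sigma)$ follow $\sigma$ below $|\sigma|$. On any other input $x$, let it run $\mathbf M(\sigma[j])$ for the largest $j\le|\sigma|$ with $g(1)+\cdots+g(j)\le\sqrt x$. For large $n$, the error set has at most $\sqrt X+O(1)$ elements below $X$, and Lemma 4 applies. Thus, for every recursive order $g$, the class $\mathcal C_g$ is in $\mathbf{DAp}^1$ but in no $\mathbf{UDAp}^d$ with $d>0$. We leave open the analogue of Theorem 14 for ordinary density and nonrecursive $g$.

The conditions on error sets studied here separate zero anomalies from one, and one from two. Our bounds do not separate two from any larger constant. Is there an ideal of subsets of $N$ such that every class in $\mathbf{Bc}^2$ has a learner whose error sets on each target eventually lie in the ideal, while some class in $\mathbf{Bc}^3$ does not?
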